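# Local randomness in the scalable generation of discrete random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete random variable with probabilities proportional to given weights can be generated by attaching an independent random key to each outcome and selecting the largest key. We study the case in which each key uses a fixed number $b$ of random bits, and ties are resolved by a deterministic associative rule. Let there be at most $n$ outcomes, with weights in $[1,R]$, and let the allowed total variation error $\varepsilon$ tend to $0$. If $n$ and $R$ grow faster than $\log(1/\varepsilon)$, and $n$ is at most polynomial in $1/\varepsilon$, we prove that the optimal $b$ satisfies
$$2^b=\varepsilon^{o(1)}\max\big\{\varepsilon^{-1/(2D)},\ n\varepsilon^{-1/2},\ n\min(R,1/\varepsilon)\big\},$$
where $D=0.739\ldots$ is the solution of $\cos D=D$. If moreover $n$ and $R$ are subpolynomial, then $(0.6765\ldots+o(1))\log_2(1/\varepsilon)$ bits per key are necessary and sufficient.

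## 1. Introduction

Our purpose is to measure the randomness needed by the generators of Aletti [1]. In that scheme, each row of a table computes a key from its own weight $\alpha$ and its own uniform variable $U$. One associative operation, the maximum, then selects a row. Aletti proves that the selection is exactly proportional to the weights if and only if the keys have the law of $U^{1/\alpha}$, up to a common increasing transformation. These are the keys of Efraimidis and Spirakis [6] and, on another scale, the Gumbel utilities characterized by Yellott [15].

It is noted in [1] that parallelism is paid for with extra randomness. Indeed, exact keys must have continuous laws, so no finite number of bits is enough. We ask how far the cost can be lowered when an error $\varepsilon$ is allowed and the keys may be redesigned freely.

The usual implementation is *rounding*: $U$ is replaced by a $b$-bit number. A simple coupling shows that $\lceil\log_2(n/\varepsilon)\rceil$ bits suffice for $n$ rows. The loss of accuracy of such keys is discussed in [4]. Zheng et al. [16] found that the truncation of Gumbel noise in single precision visibly distorts the output of generative models.

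*Sequential and adaptive samplers* can be cheaper. They share random bits among the rows [2], or read the bits of a key only until a comparison with a threshold is decided [8]. The keys are then no longer computed in advance from local data.

*Go-first dice* treat equal weights exactly, by giving a different die to each player (see [7]). *Chebyshev-type quadrature* asks how many equally likely points can reproduce the moments of a given law (see Peled [9]). The latter is the closest analytic problem, and two of our lower bounds borrow its idea, due to Bernstein, of looking at an extreme node. Here, however, no law is given in advance, and a continuum of weights must be served at once.

We determine the optimal $b$ up to $o(\log(1/\varepsilon))$ when the number $n$ of rows and the range $R$ of the weights grow faster than $\log(1/\varepsilon)$, with $n$ at most polynomial in $1/\varepsilon$. There are three separate obstructions, and one construction meets them all. The deepest obstruction leads to a free boundary problem in the plane, whose solution involves the fixed point of the cosine. We know of no earlier bound that improves on rounding in this setting.

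The results concern operations that deterministically select one of their two arguments. They do not cover operations that add up weights or break ties with fresh randomness. Our construction is an existence proof, and we make no claim about its running time.

Section 2 illustrates the obstructions. Section 3 contains the model and the statements, and Section 4 lists open cases. Three auxiliary lemmas are proved in Appendix A, and the theorems in Appendix B.

## 2. Motivating examples

**Example 1 (Equal weights).** Let each key be uniform on $\{1,\dots,M\}$, with $M$ even. If ties go to the earlier row, the first of two rows wins with probability $\frac12+\frac1{2M}$. Now give ties at even values to the earlier row, and ties at odd values to the later one. The operation is still associative, and the bias for two rows disappears.

With three rows, however the values are split between the two rules, the middle row wins with probability
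$$M^{-3}\sum_{j=1}^M j(j-1)=\frac13-\frac1{3M^2}.$$
Thus a second-order error survives.

**Example 2 (The two ends of a race).** An exact generator may be viewed as a race. A row of weight $\alpha$ arrives at an exponential time of rate $\alpha$, and the first arrival wins. When this time is rounded to $M$ equally likely values, the earliest is of order $1/(\alpha M)$ and the latest is about $(\log M)/\alpha$.

The first cutoff is felt when the row faces much heavier rows. The second is felt when it faces much lighter ones. We shall see that the missing tail can be partly imitated by small oscillations of the density at earlier times. The constant $D$ measures how well this can be done.

## 3. Theoretical results

Throughout, $L=\log(1/\varepsilon)$, $D=\cos D$, and
$$\gamma=\frac1{2D}=0.6765\ldots$$

**Definition 1.** An *$M$-generator* on $[1,R]$ consists of a function $g:[1,R]\times\{1,\dots,M\}\to\mathbb R$ and a set $\mathcal L\subseteq\mathbb R$. Given weights $\alpha_1,\dots,\alpha_m$, it forms the keys $g(\alpha_i,U_i)$, where the $U_i$ are independent and uniform on $\{1,\dots,M\}$. Its output $I$ is a row with the largest key: the first such row if this key belongs to $\mathcal L$, and the last one otherwise.

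The generator is *$(n,\varepsilon)$-compatible* if
$$\Big|P(I\in J)-\frac{\sum_{i\in J}\alpha_i}{\sum_{i=1}^m\alpha_i}\Big|\le\varepsilon$$
for all $m\le n$, all weights in $[1,R]$ and all $J\subseteq\{1,\dots,m\}$. We write $b(n,R,\varepsilon)$ for the least $b$ such that an $(n,\varepsilon)$-compatible $2^b$-generator on $[1,R]$ exists.

**Remark 1.** This tie rule is the general one. An operation that always returns one of its arguments is associative if and only if it is the maximum for a weak order, and is the left or the right projection on each equivalence class. This theorem of Länger and Kepka is stated and proved in [5, Theorem 2.1].

The main result is the following.

**Theorem 3.1 (Optimal number of bits).** *Let $\varepsilon\to0$, and let $n$ and $R$ depend on $\varepsilon$ in such a way that $n/L\to\infty$, $R/L\to\infty$ and $\log n=O(L)$. Then*
$$b(n,R,\varepsilon)=\log_2\max\big\{\varepsilon^{-\gamma},\ n\varepsilon^{-1/2},\ n\min(R,1/\varepsilon)\big\}+o(L).$$

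### 3.1 Lower bounds

The last two terms come from ties and from the earliest arrival time.

**Theorem 3.2.** *Let $n\ge3$, $R\ge1$ and $\varepsilon\le1/100$. There is an absolute constant $c_0>0$ such that:*

*(a) every $(n,\varepsilon)$-compatible $M$-generator on $[1,R]$ has $M\ge c_0\,n\max\{\varepsilon^{-1/2},\min(R,1/\varepsilon)\}$;*

*(b) if moreover $\mathcal L=\mathbb R$ or $\mathcal L=\emptyset$, then $M\ge c_0\,n/\varepsilon$;*

*(c) the rounded keys $g(\alpha,j)=(j/M)^{1/\alpha}$ are $(n,\varepsilon)$-compatible whenever $M\ge n/\varepsilon$.*

*In particular, $b(n,R,\varepsilon)=\log_2(n/\varepsilon)+O(1)$ for $R\ge1/\varepsilon$.*

The first term comes from the latest arrival time.

**Theorem 3.3.** *If $\varepsilon\to0$, $n/L\to\infty$ and $R/L\to\infty$, then every $(n,\varepsilon)$-compatible $M$-generator on $[1,R]$ has $M\ge\varepsilon^{-\gamma+o(1)}$.*

**Remark 2.** Letting the keys depend on the name of the row does not help, if there are infinitely many possible names. Suppose that rows carry distinct labels in $\mathbb N$, that keys with different labels never tie, and that the error is at most $\varepsilon$ for every set of at most $n$ labels. Each of our lower bounds uses at most two weights. By Ramsey's theorem, there is an infinite set of labels on which comparisons between the corresponding keys depend on the labels only through their order. These comparisons define an associative selection, so Remark 1 brings us back to Definition 1.

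### 3.2 Generation with few bits

Simply cutting off the exponential law at time $T$ causes an error of order $e^{-T}$, which suggests that $T\approx L$ is needed. The next theorem stops the clock near $\gamma L$.

**Theorem 3.4 (A short exponential clock).** *Fix $\tau\in(\gamma,1)$. There are constants $A,C$ such that, for all small $\varepsilon$ and every $T\ge\tau L$, there is a probability density $\rho_T(t)=e^{-t}(1+c(t))\mathbf 1_{[0,T]}(t)$ with*

*(a) $|c^{(l)}(t)|\le A^l/10$ for $0\le t\le T$ and $0\le l\le\lceil L\rceil+1$;*

*(b) $|\rho_T(t)-e^{-t}|\le C\sqrt\varepsilon$ for $t\ge0$;*

*(c) $\big|\int e^{-st}\rho_T(t)\,dt-\frac1{1+s}\big|\le\frac{C\varepsilon}{1+s}$ for $s\ge0$.*

Each clock must then be replaced by $M$ equally likely times. The rounding errors of any two weights interact. We control all these interactions together by assembling every clock from one small collection of point sets.

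**Theorem 3.5.** *Fix $\tau\in(\gamma,1)$, and let $\varepsilon\to0$ with $\log(nR)=O(L)$. Let $M$ be the least power of $2$ with*
$$M\ge L^{15}\max\{\varepsilon^{-\tau},\ n\varepsilon^{-1/2},\ nR\}.$$
*Then there is an $(n,O(L^4\varepsilon))$-compatible $M$-generator on $[1,R]$.*

### 3.3 A guide to the regimes

The table gives the limit of $b/\log_2(1/\varepsilon)$ in four cases. The third column refers to generators that resolve all ties in the same direction, among which rounding is optimal by Theorem 3.2.

| $n$ | $R$ | one tie direction | optimal generator |
|---|---|---|---|
| $L^2$ | $L^2$ | $1$ | $0.6765\ldots$ |
| $\varepsilon^{-1/4}$ | $\varepsilon^{-1/4}$ | $5/4$ | $3/4$ |
| $\varepsilon^{-1/4}$ | $\varepsilon^{-3/4}$ | $5/4$ | $1$ |
| $\varepsilon^{-1/4}$ | $\varepsilon^{-1}$ | $5/4$ | $5/4$ |

## 4. Conclusions

Within the range of Theorem 3.1, we have found the leading term of the randomness cost of the scheme in [1]. The hypotheses $n/L,R/L\to\infty$ enter only in Theorem 3.3, and $\log n=O(L)$ only in the construction.

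For fixed $n\ge3$ and fixed $R$, our results place the coefficient of $\log_2(1/\varepsilon)$ between $1/2$ and $\gamma$, and we do not determine it. It would also be useful to find explicit keys that attain the bounds.

## Appendix A. Basic results

Write $\mathbb H=\{\operatorname{Re}z>0\}$ and $z=x+iy$. Standard facts of potential theory are taken from [10].

**Lemma A.1.** *There are $y_0>0$ and a continuous function $u:\overline{\mathbb H}\to[0,1]$, symmetric under conjugation, with the following properties. Put $\Sigma=\{1+iy:|y|\ge y_0\}$ and $\Omega=\mathbb H\setminus(\Sigma\cup[1,\infty))$.*

*(a) $u$ is harmonic on $\Omega$. It equals $0$ on the imaginary axis, $1/2$ on $\Sigma$, and $1$ on $[1,\infty)$.*

*(b) $u(x)/x\to\gamma$ as $x\downarrow0$.*

*(c) $u$ is superharmonic on $\mathbb H$, and $u\ge1/2$ on the line $x=1$.*

*(d) For each $\tau>\gamma$ there is $x_1\in(0,1)$ such that $u(z)<\tau x$ on the boundary $\Gamma$ of the rectangle $[x_1,2]\times[-4,4]$.*

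*Proof.* Let $a=\sin D$ and $w_1=\cot D$. For $w\in\mathbb H$ set
$$z(w)=\frac2\pi(\arctan w+aw),\qquad z'(w)=\frac{2a}{\pi}\,\frac{1+w^2+1/a}{1+w^2}.$$
For $w=iv$ with $|v|<1$, the point $z$ traces the imaginary axis. For $v>1$ we have $z=1+\frac{2i}\pi(\operatorname{arcoth}v+av)$, which descends from $1+i\infty$ to a point $1+iy_0$ and climbs back. Thus $z(w)$ is the Schwarz–Christoffel map of $\mathbb H$ onto $\mathbb H\setminus\Sigma$, and the smaller values of $|v|$ correspond to the left side of $\Sigma$. Moreover
$$z(w_1)=\tfrac2\pi\big(\tfrac\pi2-D+\cos D\big)=1,$$
so $\mathbb H\setminus[w_1,\infty)$ is mapped onto $\Omega$.

The function $\zeta=w/\sqrt{w_1^2-w^2}$ maps $\mathbb H\setminus[w_1,\infty)$ conformally onto $\mathbb H$. In this coordinate the imaginary axis, $\Sigma$ and $[1,\infty)$ become the imaginary points with $|\zeta|<a$, $a<|\zeta|<1$ and $|\zeta|>1$ respectively. Hence
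$$u=\operatorname{Re}f,\qquad f=\tfrac1\pi\big(\arctan\zeta+\arctan(\zeta/a)\big)$$
satisfies (a). Differentiation gives
$$\frac{df}{dw}=\frac{1+w^2+1/a}{\pi(1+w^2)\sqrt{w_1^2-w^2}},\qquad u_x-iu_y=\frac{df}{dz}=\frac1{2a\sqrt{w_1^2-w^2}}.$$
At $w=0$ the last expression equals $1/(2\cos D)=\gamma$, which is (b).

At $w=iv$ we get $u_x=1/\big(2a\sqrt{w_1^2+v^2}\big)$, which decreases with $|v|$. So $u_x\le\gamma$ on the imaginary axis, and $u_x$ jumps downwards across $\Sigma$. The gradient is bounded near $\Sigma$, hence $u$ is superharmonic there. On $[1,\infty)$ it attains its maximum, so the super-mean inequality holds there too. For $w$ in the first quadrant the formula gives $u_y<0$. Thus $u$ decreases with $|y|$, and (c) follows.

For (d), on the right side of the rectangle we have $u\le1<2\tau$. The Phragmén–Lindelöf principle on $\Omega$ gives $u\le x/2+\frac2\pi\operatorname{Re}\arcsin z$. Since $|\arcsin'z|\le1/|y|$,
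$$u(x\pm4i)\le\big(\tfrac12+\tfrac1{2\pi}\big)x<\gamma x.$$
Finally, by reflection, $u(x+iy)/x\to u_x(iy)\le\gamma$ uniformly for $|y|\le4$ as $x\downarrow0$. So any small $x_1$ works. ∎

Suppose that finitely many points of the line are *marked*. For a function $h$ of bounded variation, put
$$(h^+(t),h^-(t))=\begin{cases}(h(t-),h(t+))&\text{if $t$ is marked,}\\(h(t+),h(t-))&\text{otherwise.}\end{cases}$$
If $\eta$ is the distribution function of a signed measure of total mass zero, then
$$\Big|\int h\,d\eta\Big|\le\|\eta\|_\infty\operatorname{Var}(h),\tag{1}$$
where Var denotes pointwise total variation. This is clear for indicators of open or closed half-lines, and follows in general by superposition.

The next proof alternates the direction of ties, in the spirit of Strang splitting [12]. The second-order error of Example 1 is analogous to the order barrier for splitting with positive coefficients [13].

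**Lemma A.2.** *Let $G_1,\dots,G_r$ be continuous and strictly increasing on $[0,1]$, with $G_p(0)=0$ and $G_p(1)\in\mathbb N$, and let $d\ge1$. There are disjoint sets $P_p\subset(0,1)$ with $|P_p|=G_p(1)$, and a marking of some of their points, such that the functions $\eta_p(x)=|P_p\cap[0,x]|-G_p(x)$ satisfy $|\eta_p|\le1$ and*
$$\Big|\int_0^1x^l\eta_q^{\pm}\,d\eta_p\Big|\le2r(d+1)+1\qquad(0\le l\le d,\ 1\le p,q\le r).$$

*Proof.* We use the Shapley–Folkman lemma [11]: if $A_k\subset\mathbb R^m$, every point of $\sum_k\operatorname{conv}A_k$ is a sum of points $v_k\in\operatorname{conv}A_k$, with $v_k\in A_k$ for all but at most $m$ indices.

Suppose that $P_1,\dots,P_{p-1}$ have been chosen. Let $J_k$ be the interval $\{k-1<G_p<k\}$ with the points already used removed. Let $h$ be the vector of the functions $x^l\eta_q(x)$, for $l\le d$ and $q<p$. Since $dG_p$ is a probability measure on $J_k$, we have $\int_{J_k}h\,dG_p\in\operatorname{conv}h(J_k)$.

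Apply the Shapley–Folkman lemma to the sum of these integrals. Choose $x_k\in J_k$ with $h(x_k)=v_k$ when possible, and arbitrarily otherwise, and set $P_p=\{x_k\}$. Then $|\eta_p|\le1$, and the required integrals with $q<p$ are at most $2r(d+1)$ in modulus.

Different $\eta$'s have no common jumps. Exchanging $p$ and $q$ by integration by parts therefore costs only $|\int\eta_p\eta_q\,d(x^l)|\le1$. For $q=p$, mark every second point of $P_p$. Then
$$\int x^l\eta_p^\pm\,d\eta_p=\tfrac12\int x^l\,d(\eta_p^2)\pm\tfrac12\sum_k(-1)^kx_k^l,$$
up to the choice of the last sign, and both terms are at most $1/2$ in modulus. ∎

Fixed point arguments are a known way to produce equal-weight quadratures [3]. We need the following version.

**Lemma A.3.** *Let $\xi$ be measurable on $[0,1]$ with $|\xi|\le\lambda$, where $\lambda\ge1$, and let $K\ge54(d+1)^3\lambda^3$ be an integer. There is a nondecreasing right-continuous $N:[0,1)\to\{0,\dots,K\}$ such that $N(x)-Kx-\xi(x)$ is orthogonal in $L^2(0,1)$ to the polynomials of degree at most $d$.*

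*Proof.* Let $\Pi$ be the orthogonal projection on these polynomials. Let $q$ be one of them with $\|q\|_2\le3\lambda$. Its Legendre expansion gives $\|q\|_\infty\le m:=3(d+1)\lambda$, and Markov's inequality gives $\|q'\|_\infty\le2d^2m<K$. So $Kx+q(x)$ is strictly increasing.

Let $N_q$ be $\lfloor Kx+q(x)\rfloor$ truncated to $[0,K]$. It depends continuously on $q$ in $L^2$. The function $N_q-Kx-q$ is bounded by $1$, except on a set of length at most $2m/K$, where it is bounded by $m$. Since $K\ge2m^3$, its $L^2$ norm is at most $2$.

Hence $q\mapsto\Pi\big(\xi-(N_q-Kx-q)\big)$ maps the ball $\|q\|_2\le3\lambda$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\Pi(N_q-Kx-\xi)=0$. ∎

## Appendix B. Proofs of the theorems

We say that a row *beats* another if it is selected from the list consisting of these two rows, in their given order. A row is selected from a longer list exactly when it beats every other row. The letter $C$ denotes constants that do not depend on $\varepsilon$.

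### B.1 Proof of Theorem 3.2

Put $k=\lfloor n/3\rfloor$ and take $3k$ rows of weight $1$, whose keys have distribution function $F$. For a possible key $x$, let $r_x=F(x-)/F(x)\le1-1/M$. The probability that row $i$ wins with key $x$ is proportional to $r_x^{i-1}$ if $x\in\mathcal L$, and to $r_x^{3k-i}$ otherwise.

Let $Q_1,Q_2,Q_3$ be the winning probabilities of the three consecutive groups of $k$ rows. The contributions of $x$ to them are $a_x,\ a_xr_x^k,\ a_xr_x^{2k}$ for some $a_x\ge0$, in this order or the reverse. Since $\sum_xa_x\ge1/3$,
$$3\varepsilon\ge1-3Q_2=Q_1-2Q_2+Q_3=\sum_xa_x(1-r_x^k)^2\ge\tfrac13(1-e^{-k/M})^2.$$
This gives $M\ge c_0n\varepsilon^{-1/2}$. If all ties go in the same direction, then $2\varepsilon\ge|Q_1-Q_3|\ge\frac13(1-e^{-k/M})$, which gives (b).

Next let $\beta=\min(R,1/(10\varepsilon))$. Take $k$ rows of weight $1$, followed by $k$ or $2k$ rows of weight $\beta$. Let $Y$ be the conditional probability, given the largest of the first $k$ keys, that it beats $k$ later rows of weight $\beta$. Then
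$$EY\le\frac1{1+\beta}+\varepsilon\le\frac{11}{10\beta},\qquad EY^2\ge\frac1{1+2\beta}-\varepsilon\ge\frac7{30\beta}.$$
So the largest value of $Y$ is at least $1/5$ (compare [9, Theorem 1.8]). This value is attained whenever one of the first $k$ rows shows its largest possible key. Therefore $1-e^{-k/M}\le11/(2\beta)$, and $M\ge k\beta/11$ if $\beta\ge11$. For $\beta<11$ the first bound suffices. This proves (a).

For (c), start from the exact keys $V_i^{1/\alpha_i}$, with $V_i$ uniform on $(0,1)$. Replace $V_i$ by $\lceil MV_i\rceil/M$, one row at a time. Given the other keys, the output can change only if $V_i$ lies in a certain interval of length $1/M$. The total error is at most $n/M$. ∎

### B.2 Proof of Theorem 3.3

Since $\gamma<3/4$, we may assume $M\le\varepsilon^{-3/4}$. Put $k=\lfloor\min(R,L^2,\sqrt{nL})\rfloor$, so that $k/L\to\infty$ and $n/k\to\infty$. Call a row *heavy* if it has weight $k$, and *light* if it has weight $1$.

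Let $Y$ be the conditional probability, given a heavy key, that it beats a later light row. It takes $M$ equally likely values $y_1,\dots,y_M$, possibly repeated. A heavy row followed by $j$ light rows gives
$$\Big|EY^j-\frac k{k+j}\Big|\le\varepsilon\qquad(0\le j<n).\tag{2}$$

*Step 1: a rough bound on the support.* Let $d=\lfloor L/10\rfloor$ and $m=\lfloor k/(e^{20}d)\rfloor\ge1$. Let $\xi$ be a standard exponential variable, so that $Ee^{-j\xi/k}=k/(k+j)$. By (2) and the binomial formula,
$$E(1-Y^m)^d\le2^d\varepsilon+E(1-e^{-m\xi/k})^d\le2^d\varepsilon+(m/k)^dd!\le2^{d+1}\varepsilon.$$
Hence $(1-y_i^m)^d\le2^{d+1}\varepsilon^{1/4}$, and $1-y_i^m\le4e^{-5/2}<1/2$. It follows that $Y\ge1/2$ and that $t_i:=-k\log y_i\le CL$.

Define the entire functions
$$\Phi(s)=EY^{ks}=\frac1M\sum_ie^{-st_i},\qquad\Psi(s)=(1+s)\Phi(s)-1.$$

*Step 2: the positive axis.* For every fixed $B$ we claim that
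$$|\Psi(s)|\le e^{-L+o(L)}\qquad(0\le s\le B).\tag{3}$$
Let $d'=\lceil L/\sqrt{\log(k/L)}\rceil=o(L)$. Interpolate $\Phi(s)-1/(1+s)$ at $d'$ consecutive points $j/k$, the first two of which enclose $s$. All of them have $j<n$. By (2), the interpolating polynomial is at most $2^{d'}\varepsilon$ in modulus at $s$. The $d'$-th derivative of the function is bounded by $(CL)^{d'}$ on $[0,\infty)$. So the Lagrange remainder is at most $(CL/k)^{d'}\le\varepsilon$, and (3) follows.

*Step 3: the imaginary axis.* Write a light key as $X=Q(U)$, where $Q$ is its quantile function and $U$ is uniform on $(0,1)$. Let $Z,Z',Z''$ be the conditional probabilities, given $X$, that it beats an earlier heavy row, an earlier light row and a later light row, respectively.

The numbers $EZ^2$, $EZZ'^k$ and $EZ'^{2k}$ are winning probabilities of a light row in lists of total weight $2k+1$. Hence $E(Z-Z'^k)^2\le4\varepsilon$. In the same way, three light rows give $E(Z'-Z'')^2\le4\varepsilon$. Now $\{Z',Z''\}=\{F_X(X-),F_X(X)\}$, and $U$ lies between these two numbers. Thus $\|Z-U^k\|_2\le2(k+1)\sqrt\varepsilon$.

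Up to a null event, an earlier heavy row beats $Q(U)$ exactly when $U<Y$. So $Z=F_Y(U)$ almost surely, and
$$\int_0^1(F_Y(v)-v^k)^2\,dv\le4(k+1)^2\varepsilon.$$
For imaginary $s$, integration by parts gives
$$\Phi(s)-\frac1{1+s}=-ks\int_0^1v^{ks-1}\big(F_Y(v)-v^k\big)\,dv.$$
Since $F_Y=0$ on $[0,1/2)$, the integral is at most $2^{-k}+4(k+1)\sqrt\varepsilon$ in modulus. Therefore
$$|\Psi(s)|\le e^{-L/2+o(L)}\qquad(\operatorname{Re}s=0,\ |s|\le B).\tag{4}$$

*Step 4: the maximum principle.* We have $\Psi(0)=0$ and $\Psi(-1)=-1$. Let $\sigma\in(0,1)$ be the least number with $|\Psi(-\sigma)|=1/2$, and put $\sigma'=\max(\sigma-1/L,0)$. Since $t_i\le CL$,
$$\Phi(-\sigma)\le C\,\Phi(-\sigma')\le\frac{C}{1-\sigma'}\le CL.$$
Each $t_i$ has probability at least $1/M$, so $e^{\sigma t_i}\le CLM$.

Fix $\delta\in(0,1/2)$ and $B>1$, and substitute $s=\sigma(z-1)/(1-\delta)$. For $z\in\overline{\mathbb H}$,
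$$|\Phi(s)|\le\Phi(-\sigma)\max_ie^{\sigma t_i\delta/(1-\delta)}\le M^{\delta/(1-\delta)}e^{o(L)}.\tag{5}$$
Let $u$ be as in Lemma A.1. The function $\log|\Psi(s)|+Lu(z)$ is subharmonic on $\Omega\cap\{|z|<B\}$. By (3), (4) and (5), it is at most $\frac\delta{1-\delta}\log M+o(L)$ on the boundary, except on the semicircle, where $L$ must be added to this bound.

Let $\omega_B$ be the harmonic measure of the semicircle in the half-disc. At $z=\delta$ we have $s=-\sigma$, so
$$-\log2+Lu(\delta)\le\frac{\delta}{1-\delta}\log M+L\,\omega_B(\delta)+o(L).$$
Let $\varepsilon\to0$ and then $B\to\infty$. We obtain $\liminf(\log M)/L\ge(1-\delta)u(\delta)/\delta$. By Lemma A.1(b), the right side tends to $\gamma$ as $\delta\downarrow0$. ∎

### B.3 Proof of Theorem 3.4

A hat denotes the Laplace transform, and $d=\lceil L\rceil$. We imitate the tail by rational interpolation, using the Hermite–Walsh contour formula [14].

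*Step 1: a rational function of modulus about $e^{-Lu}$.* Take $\Gamma$ from Lemma A.1(d). Choose $\delta>0$ with $u(z)+4\delta<\tau x$ on $\Gamma$. Then choose $A\ge1$ with $\log|1+z/A|\le\delta$ for $|z|\le5$.

The function $u$ is bounded, superharmonic and zero on $\partial\mathbb H$. By the Riesz decomposition theorem,
$$u(z)=\int\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|\,d\mu(\zeta),$$
where $\mu$ is a positive symmetric measure on $\Sigma\cup[1,\infty)$. It has no atoms because $u$ is bounded, so $\mu(\Gamma)=0$.

Restrict $\mu$ to larger and larger symmetric compact sets $\mathcal K\subset\operatorname{supp}\mu\setminus\Gamma$, and truncate the kernel at larger and larger heights. The resulting potentials are continuous and increase to $u$. By Dini's theorem, one of them exceeds $u-\delta/2$ on $\{x\ge1,\ |z|\le3A\}$. Fix the corresponding $\mathcal K$.

Choose symmetric finite multisets $\{z_j\}\subset\mathcal K$ whose counting measures, divided by $L$, converge weakly to $\mu|_{\mathcal K}$. Set
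$$B(z)=(1+z/A)^{-d-3}\,\frac{z-1}{z+1}\prod_j\frac{z-z_j}{z+\bar z_j}.$$
For large $L$ we have $|B|\le e^{-(u-\delta)L}$ on $\{x\ge1,\ |z|\le3A\}$. Also $|B(z)|\le(A/|z|)^{d+3}$ on $\mathbb H$. Together with Lemma A.1(a) and (c), this gives
$$|B(z)|\le\frac{Ce^{\delta L}\sqrt\varepsilon}{|z|^2}\quad(x=1),\qquad|B(z)|\le\frac{Ce^{\delta L}\varepsilon}{z}\quad(z\in[1,\infty)).\tag{6}$$
On a fixed thin neighbourhood of $\Gamma$ avoiding $\mathcal K\cup\{1\}$, the normalized potentials of the $z_j$ converge uniformly to a limit that is at most $u$. Hence, on such a neighbourhood,
$$|B(z)|\ge e^{-(u+2\delta)L}\ge e^{2\delta L-\tau Lx}.\tag{7}$$

*Step 2: imitating a tail.* Let $\theta$ be a real function supported on $[T,\infty)$, with $|\theta|\le1$. Then $|\hat\theta(z)|\le e^{-Tx}/x$. Let $P$ be the sum of the principal parts of $\hat\theta/B$ at its poles inside $\Gamma$. The integral
$$\frac1{2\pi i}\oint_\Gamma\frac{\hat\theta(\zeta)}{B(\zeta)(z-\zeta)}\,d\zeta$$
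equals $P(z)$ outside $\Gamma$, and $P(z)-\hat\theta(z)/B(z)$ inside. We bound it by (7), moving the contour slightly when $z$ is close to it. This gives
$$|P|\le Ce^{-2\delta L}\ \text{ on and outside }\Gamma,\qquad|P-\hat\theta/B|\le Ce^{-2\delta L}\ \text{ inside }\Gamma.\tag{8}$$

The rational function $BP$ is real on the real axis, vanishes at infinity, and has all its poles in $\{x\le-1\}$. So it is the Laplace transform of a real function $h=\mathcal C\theta$, which depends linearly on $\theta$. Since $B(1)=0$, we have $\hat h(1)=\hat\theta(1)$. Three estimates follow.

- On the imaginary axis, $|\hat h(iy)|\le Ce^{-2\delta L}(1+y^2/A^2)^{-(d+3)/2}$. Fourier inversion gives $|h^{(l)}|\le Ce^{-2\delta L}A^l$ for $l\le d+1$.
- On the line $x=1$ we have $|\hat\theta|\le\sqrt\varepsilon$, so (6) and (8) give $|\hat h|\le C\sqrt\varepsilon/|z|^2$. Inversion along this line gives $e^{-t}|h(t)|\le C\sqrt\varepsilon$.
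- For real $z\ge2$ we have $|\hat\theta(z)|\le\varepsilon/z$, so (6) and (8) give $|\hat h(z)-\hat\theta(z)|\le C\varepsilon/z$ for all real $z\ge1$.

*Step 3: iteration.* Put $\theta_0=\mathbf 1_{(T,\infty)}$, $h_m=\mathcal C\theta_m$ and $\theta_{m+1}=h_m\mathbf 1_{(T,\infty)}$. By the first estimate, $\|\theta_m\|_\infty\le2^{-m}$ for large $L$. Let $c=\sum_mh_m$. Then
$$(1+c)\mathbf 1_{[0,T]}-1=\sum_m(h_m-\theta_m)\qquad\text{on }[0,\infty).$$
The Laplace transform of the right side vanishes at $1$, so $\rho_T$ has mass $1$. Summing the three estimates over $m$ gives (a), (b) and (c); for $t>T$, (b) holds because $e^{-T}\le\sqrt\varepsilon$. By (a), $\rho_T\ge0$. ∎

### B.4 Proof of Theorem 3.5

We construct arrival times. The keys are their negatives, and $\mathcal L$ consists of the negatives of the marked times. Let $d=\lceil L\rceil$. Since $\log M=O(L)$, the factor $L^{-d}$ is smaller than any fixed power of $\varepsilon/M$.

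*Step 1: blocks.* Cut the time axis at $0$ and at the points
$$t_j=\frac{(1+L^{-2})^j}{nRL},\qquad j\ge0.$$
There are $O(L^3)$ blocks in $[0,L]$. For $\alpha\in[1,R]$, let $T_\alpha$ be the least number of the form $\alpha t_j$ that is at least $\tau L$. Then $T_\alpha\le\tau L+1\le L$. Let $F_\alpha$ be the distribution function with density $\alpha\rho_{T_\alpha}(\alpha t)$. Its support is a union of blocks.

On a block $[t',t'+h)$ use the coordinate $x=(t-t')/h$. For $0\le w\le nR$, the function $e^{-wt}$ is within $L^{-d}$ of its Taylor polynomial of degree $d$ in $x$. The coefficients of this polynomial have absolute sum at most $e$. Both facts follow from $wh\le1/L$ on the first block, and from $h=t'/L^2$ on the others.

Let $\varphi$ range over the $2d+1$ probability densities on $[0,1]$ proportional to $1$ or to $1\pm x^l$, $1\le l\le d$. List the $r=O(L^2)$ functions $2^j\int_0^x\varphi$, with $1\le2^j\le2M$, as $G_1,\dots,G_r$. Apply Lemma A.2, and copy its point sets and its marking into every block. None of this depends on $\alpha$.

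*Step 2: the arrival times.* Fix $\alpha$ and a block in the support of $F_\alpha$, and let $f(x)=MF_\alpha(t'+hx)$. We have $\alpha h\le1/L$. By Theorem 3.4(a) and Taylor's formula,
$$f'(x)=a_0\Big(1+\sum_{l=1}^db_lx^l\Big)+O(1),\qquad\sum_l|b_l|\le\tfrac12,$$
where $a_0=M\alpha h\,\rho_{T_\alpha}(\alpha t')\le M$.

We also have $a_0\ge L^{11}$. On the first block, $a_0\ge0.9M/(nRL)$. On the others, $a_0\ge0.9ML^{-2}se^{-s}$ with $s=\alpha t'\in[1/(nRL),\tau L+1]$. In both cases the bound follows from the choice of $M$.

Consequently $f'=L^{10}+\sum_\varphi c_\varphi\varphi+O(1)$, with $0\le c_\varphi\le2M$. Round each $c_\varphi$ down to an integer and expand it in base $2$. This yields a set $\mathcal A\subseteq\{1,\dots,r\}$ such that
$$f(x)-f(0)-L^{10}x-\sum_{p\in\mathcal A}G_p(x)$$
has total variation $O(L)$. Put
$$K=\lfloor f(1)\rfloor-\lfloor f(0)\rfloor-\sum_{p\in\mathcal A}G_p(1),\qquad\xi=f-\lfloor f(0)\rfloor-\sum_{p\in\mathcal A}(G_p+\eta_p)-Kx.$$
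Then $K=L^{10}+O(L)$ and $|\xi|=O(L^2)$, so Lemma A.3 provides a function $N$. On the block, define
$$M\tilde F_\alpha=\lfloor f(0)\rfloor+\sum_{p\in\mathcal A}(G_p+\eta_p)+N.$$
This function is integer-valued and nondecreasing, and lies between $\lfloor f(0)\rfloor$ and $\lfloor f(1)\rfloor$. Set $\tilde F_\alpha=0$ for $t<0$, and $\tilde F_\alpha=1$ for $t\ge T_\alpha/\alpha$. Then $\tilde F_\alpha$ is the distribution function of $M$ equally likely times, possibly repeated. This defines the generator.

*Step 3: the rounding errors.* Put $e_\alpha=\tilde F_\alpha-F_\alpha$ and $\kappa=L^{12}/M$, so that $\kappa\le L^{-3}\min(\varepsilon^\tau,\sqrt\varepsilon/n)$. We claim that, for all $\alpha,\beta\in[1,R]$ and $0\le w\le nR$,
$$|e_\alpha|\le\kappa,\qquad\Big|\int e^{-wt}\,de_\alpha\Big|\le\frac\varepsilon n,\qquad\Big|\int e^{-wt}e_\beta^\pm\,de_\alpha\Big|\le\kappa^2.\tag{9}$$

On each block of the support, $Me_\alpha=N-Kx-\xi$. This is $O(L^{10})$, which gives the first bound. It is also orthogonal to the polynomials of degree at most $d$. Since $\int e^{-wt}de_\alpha=w\int e^{-wt}e_\alpha\,dt$, the Taylor approximation of Step 1 gives the second bound.

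For the third, write $Me_\alpha=H_\alpha+Z_\alpha$, where $H_\alpha$ is the sum of the chosen $\eta_p$ over all blocks. Then $\|H_\alpha\|_\infty=O(L^2)$. The function $Z_\alpha$ has variation $O(L^{10})$ per block, hence $O(L^{13})$ in total. Now
$$M^2\!\int e^{-wt}e_\beta^\pm\,de_\alpha=\int e^{-wt}Me_\beta^\pm\,dZ_\alpha+\int e^{-wt}Z_\beta^\pm\,dH_\alpha+\int e^{-wt}H_\beta^\pm\,dH_\alpha.$$
The first term is $O(L^{23})$. The second is $O(L^{15})$ by (1). The third is a sum over $O(L^3)$ blocks and $O(L^4)$ pairs $(p,q)$, and each summand is $O(L^3)$ by Step 1 and Lemma A.2. This proves (9).

*Step 4: bounds for one list.* Fix weights $\alpha_1,\dots,\alpha_m$ with $2\le m\le n$ and sum $W$. Write $j$ for the index $\alpha_j$. For $t\ge0$ put
$$S_j=e^{-\alpha_jt},\qquad E_j=1-F_j-S_j,\qquad\Delta_j=E_j-e_j.$$
Thus $S_j+\Delta_j$ is the survival function of row $j$. We extend $E_j$ and $\Delta_j$ by zero to $t<0$. By Theorem 3.4(c) and (9), for $0\le w\le nR$,
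$$\Big|\int e^{-wt}d\tilde F_j-\frac{\alpha_j}{\alpha_j+w}\Big|=\Big|w\int e^{-wt}\Delta_j\,dt\Big|\le\frac{C\varepsilon\alpha_j}{\alpha_j+w}+\frac\varepsilon n.\tag{10}$$

Let $V$ be $W$ minus the two largest weights, and put
$$\delta_j=\sqrt\varepsilon\,\big(\min(1,\alpha_j/V)+1/n\big),$$
where the minimum is $1$ if $V=0$. Then $\kappa\le\delta_j$ and $\sum_j\delta_j\le4\sqrt\varepsilon$. Theorem 3.4(a) and (b) give $|E_j'|\le\alpha_j\min(C\sqrt\varepsilon,e^{-\alpha_jt})$, and $E_j(0)=0$. Hence
$$|\Delta_j^\pm(t)|\le CL\delta_j(1+Vt),\qquad\int e^{-Vt/2}|E_j'|\,dt\le CL\delta_j.\tag{11}$$

We also have
$$0\le S_j+\Delta_j^\pm\le(1+1/n)\,e^{-\alpha_jt/2}.\tag{12}$$
Indeed, for $\alpha_jt\le1$ the middle term is at most $e^{-\alpha_jt}+C\sqrt\varepsilon\,\alpha_jt+\kappa\le e^{-\alpha_jt/2}+\kappa$. For $1\le\alpha_jt\le T_{\alpha_j}$ it is at most $1.1e^{-\alpha_jt}+\kappa\le1.2e^{-\alpha_jt}$. For larger $t$ it is zero.

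*Step 5: the winning probabilities.* By the tie rule,
$$P(I=i)=\int\prod_{j\ne i}(S_j+\Delta_j^\pm)\,d\tilde F_i,$$
with the sign $+$ for $j>i$ and $-$ for $j<i$. We expand the product to first order in the $\Delta_j^\pm$, and sum the moduli of all errors over $i$.

The term of order zero is $\int e^{-(W-\alpha_i)t}d\tilde F_i$. By (10), its deviations from $\alpha_i/W$ add up to $O(\varepsilon)$.

In the terms of order one, write $d\tilde F_i=\alpha_iS_i\,dt-d\Delta_i$. The first part gives $\alpha_i\int e^{-(W-\alpha_j)t}\Delta_j\,dt$. We sum over $i\ne j$, apply (10), and then sum over $j$. The total is $O(\varepsilon)$.

With $w=W-\alpha_i-\alpha_j\ge V$, the second part is, up to sign,
$$\int e^{-wt}\Delta_j^\pm\,dE_i-\int e^{-wt}E_j\,de_i+\int e^{-wt}e_j^\pm\,de_i.$$
Each of these integrals is $O(L^2\delta_i\delta_j)$. For the first, use (11). For the second, use (1), (11) and $\operatorname{Var}(e^{-wt}E_j)\le2\int e^{-wt}|E_j'|\,dt$. For the third, use (9). The total is $O(L^2\varepsilon)$.

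It remains to bound the remainder. Put $W_{ijl}=W-\alpha_i-\alpha_j-\alpha_l$. By Taylor's formula and (12), the remainder of the product is at most
$$C\sum_{\substack{j<l\\ j,l\ne i}}|\Delta_j^\pm\Delta_l^\pm|\,e^{-W_{ijl}t/2}.$$
On the support of $\tilde F_i$ we have $Vt\le(W_{ijl}+\alpha_i)t\le W_{ijl}t+L$. By (11), each summand is therefore at most $CL^4\delta_j\delta_l\,e^{-W_{ijl}t/4}$. By (10),
$$\sum_{i\ne j,l}\int e^{-W_{ijl}t/4}\,d\tilde F_i\le\sum_{i\ne j,l}\Big(\frac{8\alpha_i}{W-\alpha_j-\alpha_l}+\frac1n\Big)\le9.$$
So the remainders add up to $O\big(L^4(\sum_j\delta_j)^2\big)=O(L^4\varepsilon)$. Altogether,
$$\sum_i\Big|P(I=i)-\frac{\alpha_i}{W}\Big|=O(L^4\varepsilon).\qquad∎$$

### B.5 Proof of Theorem 3.1

The lower bound follows from Theorems 3.2(a) and 3.3. If $R\ge1/\varepsilon$, the upper bound is Theorem 3.2(c). Otherwise $\log(nR)=O(L)$. We then apply Theorem 3.5 with $\varepsilon/L^5$ in place of $\varepsilon$, and let $\tau\downarrow\gamma$. ∎
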